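# Short Proofs of ADI Convergence Criteria for Sylvester-like Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $A\in\mathbf R^{m\times m}$, $B\in\mathbf R^{n\times n}$ and $F\in\mathbf R^{m\times n}$, the Sylvester-like variational inequality problem asks for $X\in\mathbf R^{m\times n}$ with

$$X\ge 0,\qquad W=AX+XB-F\ge 0,\qquad \operatorname{Tr}(X^\top W)=0. \tag{1}$$

Discretized free boundary problems on rectangular grids often take this form. Stacking the columns of $X$ and $F$ into vectors $x$ and $f$ turns (1) into the linear complementarity problem (LCP)

$$\min\big(x,\ (\mathcal H+\mathcal V)x-f\big)=0,\qquad \mathcal H=I_n\otimes A,\quad \mathcal V=B^\top\otimes I_m. \tag{2}$$

Minima, inequalities, absolute values and the product $\circ$ are all taken entrywise. In this notation, the alternating direction implicit (ADI) method of Lin and Cryer [6] is the following.

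---

**Algorithm 1** Peaceman-Rachford ADI for LCP (2)

1: Choose any $x^{(0)}$ and parameters $r_k>0$

2: **for** $k=0,1,2,\dots$ **do**

3: Find $x^{(k+\frac12)}$ such that

$$\min\big(x^{(k+\frac12)},\ (\mathcal H+r_kI)x^{(k+\frac12)}+(\mathcal V-r_kI)x^{(k)}-f\big)=0 \tag{3}$$

4: Find $x^{(k+1)}$ such that

$$\min\big(x^{(k+1)},\ (\mathcal V+r_kI)x^{(k+1)}+(\mathcal H-r_kI)x^{(k+\frac12)}-f\big)=0 \tag{4}$$

5: **end for**

---

Zheng [12] states a spectral radius criterion for the convergence of Algorithm 1 without symmetry, followed by three companion criteria. That text outlines its proof without printing it: a change of variables recasts the problem and the algorithm as implicit fixed-point equations, from which error recursions are derived. We know of no other proof. The matrices in the criterion are those of the modulus method [11, 2]. Entrywise error recursions for nonsymmetric LCPs were already used by Ahn [1], and [5] surveys both lines of work.

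We prove the criterion with no reformulation and no fixed-point theorem. One inequality between two vectors $d$ and $e$ is used three times. Taking $e=0$ shows that the iterates exist, taking $e=d$ shows that the solution exists, and taking consecutive errors gives convergence. The only tools are the solvability of nonsingular linear systems and the Neumann series. The companion criteria then take a few lines each.

Some conventions are left implicit in [12]. Its spectral radius and norm criteria each test a single matrix or number, so we read them as statements about a constant parameter. For varying parameters we prove the corresponding error bound at every step. The norm criterion also needs a monotone norm, the $H_+$ criterion uses the Kronecker form in (2), and the positive definite criterion needs $\sum 1/r_k=\infty$. Examples at the end show that the statements are false if these conditions are simply dropped.

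First, we treat the main theorem. Fix $\alpha,\beta>0$. At step $k$, assuming that the inverses exist, put

$$\begin{aligned}
L_\alpha&=|(\alpha I+\mathcal H+r_kI)^{-1}(\alpha I-\mathcal H-r_kI)|, & K_\alpha&=2|(\alpha I+\mathcal H+r_kI)^{-1}(\mathcal V-r_kI)|,\\
L_\beta&=|(\beta I+\mathcal V+r_kI)^{-1}(\beta I-\mathcal V-r_kI)|, & K_\beta&=2|(\beta I+\mathcal V+r_kI)^{-1}(\mathcal H-r_kI)|,
\end{aligned}$$

$$G_k=(I-L_\beta)^{-1}K_\beta\,(I-L_\alpha)^{-1}K_\alpha .$$

We write $\rho$ for the spectral radius, and call Algorithm 1 *well posed* if (2) has a unique solution $x^*$ and every subproblem (3), (4) has a unique solution.

**Theorem 1** *Suppose that $\rho(L_\alpha)<1$, $\rho(L_\beta)<1$ and $\rho(G_k)<1$ at every step. Then Algorithm 1 is well posed and*

$$|x^{(k+1)}-x^*|\le G_k\,|x^{(k)}-x^*|. \tag{5}$$

*Hence $x^{(k)}\to x^*$ for every $x^{(0)}$ when $r_k$ is constant, and more generally whenever $G_k\cdots G_0\to0$.*

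Complementarity enters through a familiar fact. If real numbers satisfy $\min(s,t)=\min(s',t')=0$, then

$$(s-s')(t-t')=-st'-s't\le0. \tag{6}$$

The first lemma is the classical solvability theorem for $P$-matrices [10], in the sign form of [4]. To keep the argument self-contained we prove it, using the induction behind Murty's least-index method [7]; see also [8].

**Lemma 1** *Let $M\in\mathbf R^{N\times N}$, and suppose that $d\circ Md\le0$ only for $d=0$. Then $\min(x,Mx+q)=0$ has exactly one solution for each $q$.*

*Proof.* Uniqueness follows from (6). For existence, write $w=Mx+q$. We show by induction on $j$ that we can satisfy $\min(x_i,w_i)=0$ for all $i\le j$, together with any prescribed choice of $x_i=0$ or $w_i=0$ for each $i>j$. The case $j=N$ is the claim.

For $j=0$ this is a square linear system. It is nonsingular, because a solution $d$ of the homogeneous system has $d\circ Md=0$.

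For $j\ge1$, the induction hypothesis gives a pair $(x,w)$ with $x_j=0$ and a pair $(x',w')$ with $w'_j=0$, both meeting the requirements at every $i\ne j$. If $w_j\ge0$ or $x'_j\ge0$, one of them will do. Otherwise $x\ne x'$, and $(x_i-x'_i)(w_i-w'_i)$ is nonpositive for $i<j$ by (6), negative for $i=j$, and zero for $i>j$. This contradicts the assumption on $M$. ∎

**Lemma 2** *Let $P,Q$ be square matrices and $\alpha>0$, with $\alpha I+P$ nonsingular. Put $L=|(\alpha I+P)^{-1}(\alpha I-P)|$ and $K=2|(\alpha I+P)^{-1}Q|$. If $\rho(L)<1$, then for all vectors $d,e$,*

$$d\circ(Pd+Qe)\le0\quad\Longrightarrow\quad |d|\le(I-L)^{-1}K|e|.$$

*Proof.* Let $h=(Pd+Qe)/\alpha$. Expanding both sides shows that

$$(\alpha I+P)(d-h)=(\alpha I-P)(d+h)-2Qe. \tag{7}$$

Since $d\circ h\le0$, both $|d+h|$ and $|d|$ are at most $|d-h|$. So (7) gives $|d-h|\le L|d-h|+K|e|$. As $(I-L)^{-1}=\sum_{j\ge0}L^j\ge0$, we get $|d|\le|d-h|\le(I-L)^{-1}K|e|$. ∎

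*Proof of Theorem 1.* Fix $k$. The matrices $\Gamma_1=(I-L_\alpha)^{-1}K_\alpha$ and $\Gamma_2=(I-L_\beta)^{-1}K_\beta$ are nonnegative, and $G_k=\Gamma_2\Gamma_1$. By Lemma 2,

$$d\circ[(\mathcal H+r_kI)d+(\mathcal V-r_kI)e]\le0\quad\Longrightarrow\quad|d|\le\Gamma_1|e|, \tag{8}$$

$$d\circ[(\mathcal V+r_kI)d+(\mathcal H-r_kI)e]\le0\quad\Longrightarrow\quad|d|\le\Gamma_2|e|. \tag{9}$$

*Take $e=0$.* Then (8) and (9) say that $\mathcal H+r_kI$ and $\mathcal V+r_kI$ satisfy the hypothesis of Lemma 1. So (3) and (4) are uniquely solvable.

*Take $e=d$.* Both brackets become $(\mathcal H+\mathcal V)d$. Thus $d\circ(\mathcal H+\mathcal V)d\le0$ implies $|d|\le\Gamma_2|d|\le G_k|d|$. Iterating and using $\rho(G_k)<1$ gives $d=0$. By Lemma 1, (2) has a unique solution $x^*$.

*Take consecutive errors.* Comparing (3) with (2) by means of (6) gives the premise of (8) for $d=x^{(k+\frac12)}-x^*$ and $e=x^{(k)}-x^*$. Comparing (4) with (2) gives the premise of (9) for $d=x^{(k+1)}-x^*$ and $e=x^{(k+\frac12)}-x^*$. The two conclusions combine to (5). If $r_k$ is constant, then $G_k\cdots G_0=G_0^{k+1}\to0$. ∎

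The algebra in (7) is not new. It is what results from subtracting two modulus equations [2], and the relation between Cayley transforms and $P$-matrices is also known [9]. The saving comes from assuming only a sign condition in Lemma 2. The vectors need not be errors, so the estimate that gives convergence also settles the existence questions that an error recursion presupposes.

The three substitutions work equally well with norms, which gives the following rule.

**Remark** *Fix a vector norm. Suppose that at each step the premises of (8) and (9) imply $\|d\|\le\gamma_1\|e\|$ and $\|d\|\le\gamma_2\|e\|$, respectively, where $\gamma_1,\gamma_2\ge0$ may depend on $k$ and $\gamma_1\gamma_2<1$. Then Algorithm 1 is well posed, and $\|x^{(k+1)}-x^*\|\le\gamma_1\gamma_2\|x^{(k)}-x^*\|$.*

Next, we turn to $H_+$-matrices. Let $D_M$ be the diagonal part of $M$, and let $\langle M\rangle=|D_M|-|M-D_M|$. A matrix $M$ is an $H_+$-matrix if its diagonal is positive and $\langle M\rangle z>0$ for some $z>0$. The estimates used for Theorems 2 and 4 are the usual ones for splitting methods; see [1] and [3, Section 5.3].

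**Theorem 2** *Let $\mathcal H=I_n\otimes A$ and $\mathcal V=B^\top\otimes I_m$ be $H_+$-matrices. If $r_kI\ge D_{\mathcal H}$ and $r_kI\ge D_{\mathcal V}$ for all $k$, and $\sum1/r_k=\infty$, then Algorithm 1 is well posed and converges to $x^*$ from every $x^{(0)}$.*

This contains [12, Theorem 2] for problem (1), since the hypothesis $(\alpha-r_k)I\ge D_{\mathcal H}$ made there forces $r_k<\alpha$.

*Proof.* Up to a permutation of coordinates, $\mathcal H$ and $\mathcal V$ are direct sums of copies of $A$ and $B^\top$, respectively. So there are $u,v>0$ with $\langle A\rangle u>0$ and $\langle B^\top\rangle v>0$. For $z=v\otimes u$ and some $c>0$, we then have $\langle\mathcal H\rangle z\ge cz$ and $\langle\mathcal V\rangle z\ge cz$. In particular $c\le r_k$.

Use the norm $\|d\|=\max_i|d_i|/z_i$. Let $d\ne0$ satisfy the premise of (8), and choose $i$ with $|d_i|=\|d\|z_i$. Dividing the $i$th inequality by $|d_i|$ gives

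$$(\mathcal H_{ii}+r_k)|d_i|-\sum_{j\ne i}|\mathcal H_{ij}||d_j|\le\big(|\mathcal V-r_kI|\,|e|\big)_i .$$

The left side is at least $(r_k+c)\|d\|z_i$. Since $|\mathcal V-r_kI|=r_kI-\langle\mathcal V\rangle$, the right side is at most $(r_k-c)\|e\|z_i$. The premise of (9) is handled in the same way. The Remark therefore applies with

$$\gamma_1=\gamma_2=\frac{r_k-c}{r_k+c}\le1-\frac{c}{r_k}, \tag{10}$$

and the product of these factors tends to zero because $\sum1/r_k=\infty$. ∎

For the norm criterion, take a *monotone* vector norm, meaning that $|u|\le|v|$ implies $\|u\|\le\|v\|$, and a matrix norm with $\|Mu\|\le\|M\|\|u\|$. All induced $p$-norms and the Frobenius norm qualify. Define $\delta_\alpha,\delta_\beta,\tau_\alpha,\tau_\beta$ by the formulas for $L_\alpha,L_\beta,K_\alpha,K_\beta$, with $\|\cdot\|$ in place of $|\cdot|$.

**Theorem 3** *For such a norm, suppose that at every step*

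$$\delta_\alpha<1,\qquad\delta_\beta<1,\qquad\theta_k=\frac{\tau_\alpha\tau_\beta}{(1-\delta_\alpha)(1-\delta_\beta)}<1.$$

*Then Algorithm 1 is well posed and $\|x^{(k+1)}-x^*\|\le\theta_k\|x^{(k)}-x^*\|$. In particular, it converges from every $x^{(0)}$ when $r_k$ is constant.*

*Proof.* Under the premise of (8), identity (7) and monotonicity give $\|d-h\|\le\delta_\alpha\|d-h\|+\tau_\alpha\|e\|$ and $\|d\|\le\|d-h\|$. So the Remark applies with $\gamma_1=\tau_\alpha/(1-\delta_\alpha)$ and, likewise, $\gamma_2=\tau_\beta/(1-\delta_\beta)$. ∎

In the symmetric case, let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\mathcal H$, and $\sigma_{\min},\sigma_{\max}$ those of $\mathcal V$.

**Theorem 4** *Let $\mathcal H$ and $\mathcal V$ be symmetric positive definite. If*

$$r_k\ge\tfrac12\max(\lambda_{\min}+\lambda_{\max},\ \sigma_{\min}+\sigma_{\max})$$

*for all $k$, and $\sum1/r_k=\infty$, then Algorithm 1 is well posed and converges to $x^*$ from every $x^{(0)}$.*

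*Proof.* Let $c=\min(\lambda_{\min},\sigma_{\min})$. The bound on $r_k$ gives $\|\mathcal V-r_kI\|_2=r_k-\sigma_{\min}\le r_k-c$. Summing the entries in the premise of (8), we obtain

$$(r_k+c)\|d\|_2^2\le d^\top(\mathcal H+r_kI)d\le d^\top(r_kI-\mathcal V)e\le(r_k-c)\|d\|_2\|e\|_2 .$$

The same estimate holds for (9), so the Remark applies again with the factors (10). ∎

The proofs of Theorems 1, 3 and 4 use neither the Kronecker form nor commutativity, so these theorems hold for any real splitting $\mathcal H+\mathcal V$.

Finally, three examples justify the conventions stated at the beginning.

*Varying parameters.* Take $m=n=1$, $A=B=1$, $F=2$ and $x^{(0)}=0$. Then $x^*=1$, and each half step multiplies the error by $(r_k-1)/(r_k+1)$. With $\alpha=\beta=2$ and $r_k=2^{-k-1}$, the hypotheses of Theorems 1 and 3 hold at every step, and

$$G_k=\theta_k=\Big(\frac{1-r_k}{1+r_k}\Big)^2 .$$

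Here (5) is an equality and $\prod G_k>0$, so the iterates do not converge to $x^*$. The choice $r_k=2^{k+1}$ gives the same full-step factors and satisfies the lower bound in Theorem 4.

*Nonmonotone norms.* Take $m=2$, $n=1$, $B=1$, $r_k=1$, $\alpha=\beta=2$ and

$$A=I+E,\qquad E=\begin{pmatrix}-3&3\\-3&3\end{pmatrix},\qquad F=\begin{pmatrix}-1\\-3\end{pmatrix}.$$

Since $E^2=0$, some induced norm has $\|E\|<4$. In that norm $\delta_\alpha=\|E\|/4<1$ and $\delta_\beta=\tau_\alpha=0$. Yet both $(0,0)^\top$ and $(1,0)^\top$ solve (1).

*General $H_+$ splittings.* The matrices $\mathcal H=\begin{pmatrix}1&-3\\0&1\end{pmatrix}$ and $\mathcal V=\mathcal H^\top$ are $H_+$-matrices. For $f=(1,1)^\top$, the entries of $(\mathcal H+\mathcal V)x-f$ sum to $-x_1-x_2-2$, so the LCP has no solution.
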